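\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof: }}

\begin{document}

\title{Self-correcting wavelet variation for generalized Hermite processes observed with noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a strongly consistent and asymptotically normal wavelet estimator for the Hurst parameter $H$ of a generalized Hermite process, of unknown order and unknown exponents, from $n$ equally spaced observations corrupted by a noise of unknown size $\tau\geq 0$. Its error is of order $\max\{n^{-1/2},(\tau^2/n)^{1/(4H+2)}\}$, and we prove that this is the minimax rate for the Hermite processes of every order. The estimator comes from a wavelet variation whose scales are combined with weights, learnt from the data, which cancel all its long memory components.
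\end{abstract}

\section{Introduction}

A process is $H$-self-similar when multiplying time by $a>0$ has the same effect on its law as multiplying space by $a^H$. The basic example with stationary increments is the fractional Brownian motion. Its best known non-Gaussian relatives are the Hermite processes, which are the limits in the Non-Central Limit Theorem \cite{DM,Ta}.

We work with a larger family. Let $I_q$ be the multiple integral of order $q\geq1$ with respect to a two-sided Brownian motion $B$, and put $e^\alpha_u(y)=(u-y)_+^{-1/2-\alpha}$. Given $\alpha_1,\dots,\alpha_q>0$ such that $H:=1-\sum_i\alpha_i>\frac12$, the \emph{generalized Hermite process} with these exponents is
\begin{equation}\label{Z}
Z_t=I_q\Big(\int_0^t f_u\,du\Big),\qquad f_u=e_u^{\alpha_1}\otimes\dots\otimes e_u^{\alpha_q};
\end{equation}
see \cite{MT}, and \cite{BaiT} where other homogeneous kernels are also allowed. It is $H$-self-similar and has stationary increments. Up to a constant factor, the Hermite process of order $q$ is the case $\alpha_1=\dots=\alpha_q=(1-H)/q$.

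Since $H$ determines both the memory and the regularity of $Z$, its estimation has been much studied. For $q=1$, a sample of size $n$ yields asymptotically normal estimators with the optimal error $n^{-1/2}$ \cite{IL,BF}. Under an additive noise of fixed size, Gloter and Hoffmann \cite{GH} showed that the minimax rate becomes $n^{-1/(4H+2)}$; see \cite{Sz,ST} for further developments in this Gaussian setting.

For $q\geq2$, quadratic and wavelet variations converge slowly and have Rosenblatt limits \cite{TV,CTV,BaTu,CRTT}. Assaad \cite{As} recently found the same behaviour for filtered processes with unequal exponents. Tudor and Viens \cite{TV} noticed that, for the Rosenblatt process with $H<2/3$, compensating the leading term restores a Gaussian limit. For Hermite processes of any order, asymptotic normality was obtained by Ayache and Tudor \cite{AT} with increments, and by Loosveldt and Tudor \cite{LT} with wavelets; power variations are treated in \cite{ALT}. These works keep only a few distant coefficients, which are almost independent by the splitting method of \cite{A,DL}. The price is the rate: with a mesh $1/n$, the error is of order $\exp(-c(\log n)^\gamma)$ for some $\gamma<1$, larger than any negative power of $n$. They also require equal exponents and exact observations.

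Our purpose is to remove these three restrictions from the main theorem of \cite{LT}, which is Theorem 3 there. With $n=2^N$, we observe
\begin{equation}\label{Y}
Y_i=\sigma Z_{i/n}+\tau_N\,\xi_i,\qquad 0\leq i\leq n.
\end{equation}
Here $\sigma>0$, the sequence $\tau_N\geq0$ is bounded, and the $\xi_i$ are i.i.d., independent of $B$, centred, of variance one, with a finite sixth moment. None of $q$, $\alpha_1,\dots,\alpha_q$, $\sigma$, $\tau_N$ is known. Set
\begin{equation}\label{m}
m_N=m_N(H)=\min\big\{n,\ (n/\tau_N^2)^{1/(2H+1)}\big\}.
\end{equation}
We construct statistics $\widehat H_N$ and $\widehat s_N$ such that $\widehat H_N\to H$ almost surely, $(\widehat H_N-H)/\widehat s_N$ is asymptotically standard normal, and $\widehat s_N$ is of order $m_N^{-1/2}$ (Theorem \ref{main}). The error is thus $n^{-1/2}$ as long as $\tau_N=O(n^{-H})$, and $n^{-1/(4H+2)}$ for a noise of fixed size. We also prove that $m_N^{-1/2}$ is the minimax rate for the Hermite processes of each order (Theorem \ref{minimax}), which extends the result of \cite{GH} to every Wiener chaos.

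The method is to keep the coefficients at all positions and to cancel their long memory. A squared coefficient has finitely many long memory components, and each of them varies geometrically from one scale to the next. A suitable combination of scales therefore removes them, as in Richardson extrapolation or Prony's method. The weights depend on the unknown exponents, and we find them by least squares between averages over long batches. This step is a time-domain analogue of narrow-band regression for fractional cointegration \cite{Ro,CN}. We also borrow the splitting of kernels from \cite{A,DL,AT,LT}, and from \cite{GH} the use of a ratio of energies at a scale chosen from the data.

Section \ref{s2} decomposes the squared wavelet coefficients. Section \ref{s3} introduces the ideal weights and proves a Central Limit Theorem, with a Wasserstein bound, for the corrected variation. Section \ref{s4} selects the scale and the weights from the data. Section \ref{s5} contains the two statistical theorems. The standard tools are listed in the Appendix.

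\section{The observed wavelet coefficients and the decomposition of their squares}\label{s2}

The positive constants $C$ and $\eps$ may change from line to line. They may depend on the model, on the wavelet and on the fixed polynomials under consideration, but not on $N$ or on the indices $p,k,r,\ell$ below. We write $a\asymp b$ for $C^{-1}\leq a/b\leq C$, $\|\cdot\|_r$ for the norm of $L^r(\Omega)$, and $I(h)$ for the multiple integral of a kernel $h$, whatever its order. Throughout, $N$ is large.

Let $\Psi\neq0$ be a bounded function supported in $[0,1]$ with $\int\Psi=0$. Then $g(u)=\int_u^\infty\Psi$ is Lipschitz and supported in $[0,1]$. For $p$ a power of two, let $g_{p,i}$ be the mean of $g$ on $((i-1)/p,i/p]$, and let $g_p$ be the step function with these values. Fix $p_0$ such that $g_{p_0}\neq0$. The family
\[
\mathcal G=\{g_p:p\geq p_0\}\cup\{g\}
\]
is compact in $L^\infty$, does not contain $0$, and all its members have the same integral.

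A \emph{level} is a power of two $p\in[p_0,n^{3/4}]$. Given a level, put $T=n/(2p)$ and, for $0\leq k<T$ and $1\leq 2^j\leq T$,
\begin{equation}\label{d}
d_{j,k}=\sum_{i=1}^p g_{p,i}\big(Y_{kp+2^ji}-Y_{kp+2^j(i-1)}\big).
\end{equation}
This is the integral of $\Psi$ against the linear interpolation of $p+1$ equally spaced observations. After replacing $B$ by the Brownian motion $(n/p)^{1/2}B_{yp/n}$, we have
\[
d_{j,k}=\sigma(p/n)^H(c_{j,k}+\eta_{j,k}),\qquad c_{j,k}=I_q\Big(\int g_p(2^{-j}u)f_{k+u}\,du\Big),
\]
where
\[
\eta_{j,k}=\frac{\tau_N}{\sigma}\Big(\frac np\Big)^H\sum_{i=0}^p(g_{p,i}-g_{p,i+1})\,\xi_{kp+2^ji}.
\]
These formulas define stationary sequences for all $k\geq0$. The numbers $|g_{p,i}-g_{p,i+1}|$ are $O(1/p)$ and their sum is at least $\|g_p\|_\infty$, so the sum of their squares is of order $1/p$. Hence
\begin{equation}\label{means}
\E[c_{j,k}^2]=Ax^j,\quad x:=4^H,\quad A\asymp1,\qquad \nu:=\E[\eta_{j,k}^2]\asymp\tau_N^2n^{2H}p^{-2H-1}.
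\end{equation}
Note that $\nu$ does not depend on $j$. The Marcinkiewicz--Zygmund inequality gives $\|\eta_{j,k}\|_6\leq C\sqrt\nu$. A deterministic sequence of levels is called \emph{balanced} if $T\asymp m_N$. In that case $\nu\leq C$.

We encode weights on the scales by a real polynomial $Q(z)=\sum_jQ_jz^j$, and set
\[
X_k(Q)=\sum_jQ_j(c_{j,k}+\eta_{j,k})^2-AQ(x)-\nu Q(1).
\]
This variable is centred. We fix an integer $\Lambda$ with $\Lambda\geq2^{\deg Q}$ for all the polynomials in use.

To expand $X_k(Q)$, recall that for $u>v$
\begin{equation}\label{beta}
\int_\R e_u^\alpha(y)e_v^{\alpha'}(y)\,dy=\beta\big(\tfrac12-\alpha',\alpha+\alpha'\big)\,(u-v)^{-\alpha-\alpha'},
\end{equation}
where $\beta$ is the beta function. Let $\pi$ be a partial matching between the factors of $f_u$ and those of $f_v$. Denote by $f^\pi_{u,v}$ the tensor product of the unmatched factors, by $\delta_\pi$ the sum of their exponents $\alpha_i$, and by $R_\pi(u-v)$ the product of the integrals \eqref{beta} over the matched pairs. The function $R_\pi$ is positive and homogeneous of degree $2H-2+\delta_\pi\in(-1,0]$. Complete matchings contribute only to the mean, and from now on $\pi$ is incomplete. So $\delta_\pi>0$, and $f^\pi_{u,v}$ has at least two variables. The product formula \eqref{prod} gives
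\begin{equation}\label{dec}
X_k(Q)=\sum_\pi F_k^\pi(Q)+\zeta_k(Q),
\end{equation}
where
\begin{align*}
F_k^\pi(Q)&=I\Big(\iint\mu(u,v)f^\pi_{k+u,k+v}\,du\,dv\Big),\\
\mu(u,v)&=R_\pi(u-v)\sum_jQ_j\,g_p(2^{-j}u)g_p(2^{-j}v),\\
\zeta_k(Q)&=\sum_jQ_j\big(2c_{j,k}\eta_{j,k}+\eta_{j,k}^2-\nu\big).
\end{align*}
We call $\iint\mu$ the \emph{mass} of the term $F^\pi(Q)$. By homogeneity,
\begin{equation}\label{mass}
\iint\mu=M_\pi\,Q(2^{2H+\delta_\pi}),\qquad M_\pi=\iint g_p(u)g_p(v)R_\pi(u-v)\,du\,dv.
\end{equation}
We have $M_\emptyset=(\int g)^2$. If $\pi\neq\emptyset$, the even part of $R_\pi$ is a Riesz kernel, which is strictly positive definite, so $M_\pi\asymp1$ by compactness of $\mathcal G$.

Fix a Lipschitz function $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$, and let $\ell\geq4\Lambda$. We define $\widetilde F^\pi_k$ and $\widetilde c_{j,k}$ by multiplying each factor $e_u^\alpha(y)$ of $f^\pi$, respectively of $f$, by $\chi((u-y)/\ell)$. The density $\mu$ is left unchanged, so that the mass is preserved. We define $\widetilde\zeta_k$ by using $\widetilde c_{j,k}$ instead of $c_{j,k}$, and put
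\[
\widetilde X_k=\sum_\pi\widetilde F^\pi_k+\widetilde\zeta_k,\qquad \check F_k^\pi=F_k^\pi-\widetilde F^\pi_k.
\]
The variable $\widetilde X_k$ depends only on the increments of $B$ in $[k-\ell,k+\Lambda]$ and on the $\xi_i$ with $kp\leq i\leq(k+\Lambda)p$. Thus $(\widetilde X_k)$ is centred, stationary and $2\ell$-dependent. Finally, $F_k^{\pi,\flat}$ is obtained by restricting the kernel of $F^\pi_k$ to
\[
\mathcal D_\ell=\big\{y:\ \min_{i\neq i'}|y_i-y_{i'}|\leq2\ell\big\}.
\]

\begin{lemma}\label{cov}
Let $F=F^\pi(Q)$ and $F'=F^{\pi'}(Q')$ have masses $w$ and $w'$. Write $\delta=\delta_\pi$, $\delta'=\delta_{\pi'}$ and $\bar k=k+1$. For all $k\geq0$,
\begin{align}
\E[F_0F_k']&=ww'\gamma_{\pi,\pi'}\,\bar k^{-\delta-\delta'}+O(\bar k^{-1-\delta-\delta'}),\label{c1}\\
|\E[\check F_0\check F_k]|&\leq C\,\bar k^{-2\delta}\min\big\{w^2+\bar k^{-1},\ (\bar k/\ell)^\eps\big\},\label{c2}\\
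|\E[F^\flat_0F^\flat_k]|&\leq C\,\bar k^{-2\delta}\min\{1,\ \ell/\bar k\}^\eps.\label{c3}
\end{align}
Here $\gamma_{\pi,\pi'}\geq0$ is the sum, over the bijections between the factors of $f^\pi_{0,0}$ and of $f^{\pi'}_{1,1}$, of the products of the integrals \eqref{beta}. In particular $\gamma_{\pi,\pi}>0$. Moreover, $\|c_{j,k}-\widetilde c_{j,k}\|_2\leq C\ell^{-\eps}$ if $2^j\leq\Lambda$.
\end{lemma}

\pf Let $\phi=\int_0^\Lambda f_u\,du\in L^2(\R^q)$. At position $0$, the truncation changes a kernel only on the set $\{\min_iy_i\leq-\ell/4\}$. Let $\phi'$ be the restriction of $\phi$ to this set. For $u,v\geq0$,
\begin{equation}\label{tail}
\int_{-\infty}^{-\ell/4}e_u^\alpha(y)e_v^{\alpha'}(y)\,dy\leq C\ell^{-\alpha-\alpha'}.
\end{equation}
Using \eqref{tail} for one variable and \eqref{beta} for the others, we get $\|\phi'\|_{L^2}\leq C\ell^{-\eps}$, which proves the last assertion. The kernels of $F_0$ and $F_0^\flat$ are dominated by $C\phi\otimes_\pi\phi$, and that of $\check F_0$ by $C(\phi'\otimes_\pi\phi+\phi\otimes_\pi\phi')$. The Cauchy--Schwarz inequality then gives \eqref{c1}--\eqref{c3} for $k<2\Lambda$.

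Let $k\geq2\Lambda$. By \eqref{iso} and Fubini's theorem,
\begin{equation}\label{pairs}
\E[F_0F'_k]=\int_{[0,\Lambda]^4}\mu(u,v)\mu'(u',v')\sum\prod\varrho(t)\;du\,dv\,du'\,dv'.
\end{equation}
The sum is over the bijections between the factors of $f^\pi_{u,v}$ and $f^{\pi'}_{k+u',k+v'}$, and the product is over the pairs. For a pair with exponents $\alpha,\alpha'$, the time difference $t$ satisfies $|t-k|\leq\Lambda$, and
\[
\varrho(t)=\int_0^\infty y^{-1/2-\alpha}\chi_1(y)\,(y+t)^{-1/2-\alpha'}\chi_2(y+t)\,dy
\]
with $\chi_1=\chi_2=1$. The same formula holds if one or both variables are truncated, the corresponding $\chi_i$ being $\chi(\cdot/\ell)$. In all cases $|\chi_2'(y)|\leq C/y$, so that
\[
0\leq\varrho(t)\leq Ct^{-\alpha-\alpha'},\qquad|\varrho'(t)|\leq Ct^{-1-\alpha-\alpha'}.
\]
Replacing every $t$ by $k$ in \eqref{pairs} therefore costs $O(k^{-1-\delta-\delta'})$. This proves \eqref{c1} and, after expanding $\check F=F-\widetilde F$, the first bound in \eqref{c2}.

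For the other two bounds we use $|\mu|$ and the untruncated factors, keeping only the restriction on the support of the kernel at position $0$. For \eqref{c2} we may assume $\bar k\leq\ell$. One variable is then integrated as in \eqref{tail}, which gains a factor $C(k/\ell)^{\alpha+\alpha'}$. For \eqref{c3} we may assume $\bar k\geq\ell$. One variable is then confined, given the others, to an interval of length $4\ell$, and we integrate it first. On $(-\infty,\Lambda]$ the factor coming from position $k$ is at most $Ck^{-1/2-\alpha'}$, so this integral is at most
\[
Ck^{-1/2-\alpha'}\ell^{1/2-\alpha}=Ck^{-\alpha-\alpha'}(\ell/k)^{1/2-\alpha}.
\]
The other variables are integrated by \eqref{beta}. \qed

This proof applies to any bounded function supported in $[0,1]$ in place of $g_p$, and its constants are locally uniform in the exponents.

\section{The corrected wavelet variation}\label{s3}

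We now study the wavelet variation
\[
V_r(Q)=\frac1{\sqrt r}\sum_{k=0}^{r-1}X_k(Q),
\]
and we write $\widetilde V_r(Q)$ for the same sum with $\widetilde X_k(Q)$.

\subsection{The special weights}

Introduce the finite set
\[
\Delta=\{\delta_\pi:\ \delta_\pi\leq\tfrac12,\ M_\pi\neq0\},\qquad\kappa=|\Delta|.
\]
It does not depend on the level, and it is not empty when $q\geq2$. For $\delta\in\Delta$ put $z_\delta=2^{2H+\delta}>x$, and define
\[
P_*(z)=\prod_{\delta\in\Delta}(z-z_\delta),\qquad
L_\delta(z)=\prod_{\delta'\in\Delta\setminus\{\delta\}}\frac{z-z_{\delta'}}{z_\delta-z_{\delta'}},\qquad
s_\delta(r)^2=\sum_{k=1}^rk^{-2\delta}.
\]
We say that a term $F^\pi(Q)$ is \emph{short} if $\delta_\pi>\frac12$ or if its mass is zero. By \eqref{mass}, all terms are short when $P_*$ divides $Q$. When $L_\delta$ divides $Q$, all terms with $\delta_\pi\neq\delta$ are short.

\subsection{The size of the variation and its negligible part}

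\begin{prop}\label{size}
For every level and every fixed $Q$,
\begin{equation}\label{crude}
r^{-1/2}\|V_r(Q)\|_2\leq C(1+\nu)r^{-\eps}.
\end{equation}
For balanced levels, $\|V_r(Q)\|_2\leq Cs_\delta(r)$ if $L_\delta$ divides $Q$, while
\begin{equation}\label{short}
\|V_r(Q)\|_2\leq C,\qquad\|V_r(Q)-\widetilde V_r(Q)\|_2\leq C\ell^{-\eps}
\end{equation}
if $P_*$ divides $Q$. For any $Q$, the bounds \eqref{short} hold separately for the contribution of $\zeta(Q)$ and for that of each short term.
\end{prop}

\pf Given $B$, the variables $\zeta_k$ are centred and $\Lambda$-dependent, and so are the $\zeta_k-\widetilde\zeta_k$. Their $L^2$ norms are at most $C(1+\nu)$ and $C\sqrt\nu\,\ell^{-\eps}$ respectively. This settles the noise. For a short term, \eqref{c1} shows that the covariances are $O(\bar k^{-1-\eps})$. Also, \eqref{c2} and the Cauchy--Schwarz inequality give
\[
|\E[\check F_0\check F_k]|\leq C\min\{\bar k^{-1-\eps},\ell^{-\eps}\},
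\]
whose sum over $k$ is bounded by a negative power of $\ell$. Any other term contributes at most $Cs_{\delta_\pi}(r)$ to $\|V_r(Q)\|_2$, by \eqref{c1}. We conclude with \eqref{dec}. \qed

\subsection{The Central Limit Theorem for the corrected variation}

In this subsection the levels are balanced and $Q$ is a fixed non-zero multiple of $P_*$. We first check that the correction leaves a non-degenerate variable.

\begin{prop}\label{var}
The limit $v_N(Q)=\lim_{r\to\infty}\E[V_r(Q)^2]$ exists, and
\[
|\E[V_r(Q)^2]-v_N(Q)|\leq Cr^{-\eps},\qquad v_N(Q)\asymp1.
\]
\end{prop}

\pf By $2\ell$-dependence, $\E[\widetilde V_r(Q)^2]$ converges as $r\to\infty$, with an error $O(\ell^2/r)$. By \eqref{short}, the limit $v_N(Q)\leq C$ exists, and the error for $V_r(Q)$ is $O(\ell^{-\eps}+\ell^2/r)$. We take $\ell=r^{1/8}$.

For the lower bound, note that $\zeta_k$ is orthogonal to every functional of $B$. So it suffices to consider the projection of $\sum_jQ_jc_{j,k}^2$ on the second chaos. If $\phi_j$ is the symmetric kernel of $c_{j,0}$, this projection is $q\,q!\,I_2(h(\cdot-k,\cdot-k))$, with $h=\sum_jQ_j\,\phi_j\otimes_{q-1}\phi_j$. Let $\widehat\phi_j(\omega)\in L^2(\R^{q-1})$ be the Fourier transform of $\phi_j$ in its first variable, and put
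\[
\Phi_\theta(\omega)=\sum_jQ_j\big\langle\widehat\phi_j(\omega+\theta),\widehat\phi_j(\omega)\big\rangle.
\]
Plancherel's formula gives
\begin{equation}\label{planch}
\E[V_r(Q)^2]\geq\frac1{Cr}\iint|\Phi_\theta(\omega)|^2\,\Big|\sum_{k<r}e^{ik\theta}\Big|^2d\omega\,d\theta.
\end{equation}
By scaling, $\|\widehat\phi_j(\omega)\|^2=(2x)^j\|\widehat\phi_0(2^j\omega)\|^2$. Hence
\[
\int\Phi_0(\omega)|\omega|^{it}d\omega=Q(x2^{-it})\int\|\widehat\phi_0(\omega)\|^2|\omega|^{it}d\omega.
\]
The right-hand side is non-zero for small real $t\neq0$. So $\Phi_0\neq0$, for every member of $\mathcal G$. Now $\Phi_\theta\in L^1(\R)$ depends continuously on $\theta$ and on this member, because translations are continuous in $L^2$. By compactness, there are a bounded interval $J$ and $\theta_0>0$, independent of $p$, such that $\int_J|\Phi_\theta|\geq C^{-1}$ for $|\theta|\leq\theta_0$. It follows that $\int|\Phi_\theta|^2\geq C^{-1}$ for these $\theta$. For $|\theta|\leq1/r$, the exponential sum in \eqref{planch} has modulus at least $r/2$. Thus $v_N(Q)\geq C^{-1}$. \qed

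\begin{theorem}\label{clt}
The Wasserstein distance satisfies
\[
d_W\big(V_r(Q),\mathcal N(0,v_N(Q))\big)\leq Cr^{-\eps}.
\]
Moreover, if the event $E_N$ is determined by $(Y_i)_{i\leq n/N}$, then for every $t\in\R$,
\begin{equation}\label{mix}
\PP\big(E_N\cap\{V_T(Q)\leq t\sqrt{v_N(Q)}\}\big)-\PP(E_N)\,\PP(\mathcal N(0,1)\leq t)\underset{N\to\infty}{\longrightarrow}0.
\end{equation}
\end{theorem}

\pf We may assume that $r$ is large, and we take $\ell=r^{1/8}$. By \eqref{short} and Proposition \ref{var}, the variance of $\widetilde V_r(Q)$ is $v_N(Q)+O(r^{-\eps})$, which is bounded below. Hypercontractivity and the bound on $\|\eta_{j,k}\|_6$ give $\|\widetilde X_0(Q)\|_3\leq C$. By \eqref{stein}, $\widetilde V_r(Q)$ is within $C\ell^2r^{-1/2}$ of the centred normal law with the same variance. The first claim now follows from \eqref{short}.

For the second one, take $r=T$ and delete from $\widetilde V_T(Q)$ the terms with $k\leq2T/N+\ell$. The remaining sum is independent of $E_N$. By \eqref{short}, its $L^2$ distance to $V_T(Q)$ tends to zero. \qed

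\section{Selection of the level and of the weights}\label{s4}

Neither $m_N$ nor $P_*$ is known. In this section we replace them by statistics.

\subsection{The level}

Let $\widehat p$ be the smallest level such that
\begin{equation}\label{level}
\sum_{k<\lfloor T/N\rfloor}d_{1,k}^2\ \geq\ \frac32\sum_{k<\lfloor T/N\rfloor}d_{0,k}^2,
\end{equation}
and $\widehat p=p_0$ if there is none. This rule uses only the observations with $i\leq n/(2N)+n^{3/4}\leq n/N$.

\begin{prop}\label{sel}
There is a deterministic $C$ such that, almost surely, $C^{-1}m_N\leq n/\widehat p\leq Cm_N$ for all large $N$.
\end{prop}

\pf There are at most $N$ levels, and $T\geq n^{1/4}/2$ for each of them. We apply \eqref{crude}, Chebyshev's inequality and the Borel--Cantelli lemma. Almost surely, the ratio of the two sums in \eqref{level} is
\[
(1+o(1))\,\frac{Ax+\nu}{A+\nu},
\]
uniformly in the level. Since $2<x<4$, the fraction is at least $5/3$ when $\nu\leq A/2$, and at most $4/3$ when $\nu\geq8A$. By \eqref{means}, $\nu/A\asymp(p_*/p)^{2H+1}$, where $p_*=(\tau_N^2n^{2H})^{1/(2H+1)}=O(n^{2/3})$. Hence, eventually, $\widehat p\asymp\max\{1,p_*\}=n/m_N$. \qed

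\subsection{The weights}

Fix a level. Let $K$ be the largest power of two not exceeding $N$, and cut the positions into $K$ batches of length $b=T/K$. Note that $K\asymp\log b\asymp N$. For $0\leq a<K$, define
\begin{gather*}
S_a(Q)=\frac1b\sum_{k=ab}^{(a+1)b-1}\sum_jQ_jd_{j,k}^2,\qquad S(Q)=\frac1K\sum_aS_a(Q),\\
\mathcal R(Q)=\frac bK\sum_a\big(S_a(Q)-S(Q)\big)^2.
\end{gather*}
For $0\leq D\leq N/8$, let $\widehat P_D$ minimize the quadratic form $\mathcal R$ among the monic polynomials of degree $D$. If there are several minimizers, we take the one of least Euclidean norm. We set $\widehat P=\widehat P_D$ for the smallest $D$ such that
\begin{equation}\label{degree}
\mathcal R(\widehat P_D)\leq\sqrt N\,S(1)^2,
\end{equation}
and $\widehat P=1$ if there is none.

All our rules are unchanged when the data are multiplied by a constant, so we drop the factor $\sigma(p/n)^H$ in the proofs. Writing $U_a(Q)=b^{-1/2}\sum_{k=ab}^{(a+1)b-1}X_k(Q)$, we then have
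\begin{equation}\label{SR}
S(Q)=AQ(x)+\nu Q(1)+\frac{V_T(Q)}{\sqrt T},\qquad
\mathcal R(Q)=\frac1K\sum_aU_a(Q)^2-\frac{V_T(Q)^2}K.
\end{equation}

For the rest of this section the levels are balanced. Put $s_\delta=s_\delta(b)$. We have $s_\delta^2\geq N/C$ and $s_\delta(T)\leq CK^{1/2-\delta}s_\delta$, also when $\delta=\frac12$. Proposition \ref{size} shows that, for a fixed multiple $Q$ of $L_\delta$,
\begin{equation}\label{long}
\E[\mathcal R(Q)]\leq Cs_\delta^2,\qquad\|V_T(Q)\|_2\leq CK^{1/2-\delta}s_\delta.
\end{equation}
The regressors of our least squares problem are the vectors $G_a=(U_a(L_\delta)/s_\delta)_{\delta\in\Delta}$. Let $G_a^\circ$ be obtained by keeping, in the coordinate $\delta$, only the terms $F^\pi(L_\delta)$ with $\delta_\pi=\delta$ and $M_\pi\neq0$. These terms have mass $M_\pi>0$. The discarded terms are short or come from the noise, so
\begin{equation}\label{Gcirc}
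\|G_a-G_a^\circ\|_2\leq CN^{-1/2}.
\end{equation}
By \eqref{c1} and hypercontractivity, all the moments of $G^\circ_a$ are bounded.

\begin{lemma}\label{gram}
With probability tending to one, the eigenvalues of the empirical covariance matrix $\widehat\Sigma$ of $G_0,\dots,G_{K-1}$ are at least $C^{-1}$. If $Q$ is a fixed non-zero multiple of $P_*$, then $\mathcal R(Q)-v_N(Q)\to0$ in probability.
\end{lemma}

\pf We first compute the covariance matrix of $G_0^\circ$, up to $o(1)$, by summing \eqref{c1}. On the coordinates $\delta<\frac12$, we obtain Riemann sums, and the result is the covariance matrix of the variables
\[
\sqrt{1-2\delta}\sum_{\pi:\,\delta_\pi=\delta}M_\pi\,I\Big(\int_0^1f^\pi_{t,t}\,dt\Big).
\]
These variables are linearly independent. Indeed, if $\pi$ leaves $r$ factors unmatched, the symmetrization of $\int_0^1f^\pi_{t,t}dt$ is continuous on $(-\infty,0)^r$, and its value at $(-y,\dots,-y)$ is equivalent to $y^{-r/2-\delta_\pi}$ as $y\to\infty$. In a non-trivial linear combination, take the smallest $\delta$ with a non-zero coefficient, and an order $r$ of a term with $\delta_\pi=\delta$ and $M_\pi>0$. As all the $M_\pi$ are non-negative, the kernel of order $r$ of the combination is equivalent to a non-zero multiple of $y^{-r/2-\delta}$ at these points. So the combination is not zero.

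If $\frac12\in\Delta$, the corresponding coordinate has variance
\[
\sum_{\delta_\pi=\delta_{\pi'}=1/2}M_\pi M_{\pi'}(\gamma_{\pi,\pi'}+\gamma_{\pi',\pi})+o(1),
\]
where the sum is positive, and its covariances with the other coordinates are $O(1/s_{1/2})$. The limiting matrix is therefore positive definite. It depends continuously on the member of $\mathcal G$, so the eigenvalues of the covariance matrix of $G_0^\circ$ are at least $C^{-1}$ for large $N$.

Next, let $W_a$ stand for $G_a^\circ$ or for $U_a(Q)$. The variables $|W_0|^2$ are uniformly integrable in $N$. In the first case this follows from the moment bounds. In the second, $W_0/\sqrt{v_N(Q)}$ converges to $\mathcal N(0,1)$ both in law and in second moment, by Theorem \ref{clt} and Proposition \ref{var}. For an integer $J\geq1$, truncation at $\ell=Jb$ turns $(W_a)$ into a $(J+2)$-dependent sequence. By \eqref{c2} and \eqref{short}, it changes each $W_a$ by at most $CJ^{-\eps}$ in $L^2$. Thus, for $\varphi$ bounded and Lipschitz,
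\[
\Big\|\frac1K\sum_a\varphi(W_a)-\E[\varphi(W_0)]\Big\|_1\leq C_\varphi\big(J^{-\eps}+\sqrt{J/K}\big).
\]
The left-hand side therefore tends to zero. By uniform integrability, it also does for polynomials $\varphi$ of degree at most two. Both claims follow, in view of \eqref{Gcirc} and Proposition \ref{var}. \qed

Mere consistency of the weights would not be enough, because \eqref{long} multiplies their error by $K^{1/2-\delta}$. The next lemma provides the required rate. The kernels of short terms are concentrated near the diagonals, while those of long memory terms are not, and this produces a martingale.

\begin{lemma}\label{cross}
We have
\[
\Big\|\frac1K\sum_aG_a\,U_a(P_*)\Big\|_1\leq C\sqrt{\frac{\log N}N}.
\]
\end{lemma}

\pf By \eqref{Gcirc} and \eqref{short}, we may replace $G_a$ by $G_a^\circ$. We argue on one coordinate $\delta$.

Consider first the noise. The $G_a^\circ$ are functionals of $B$, and given $B$ the $\zeta_k$ are centred and $\Lambda$-dependent. Since $\|G^\circ_a\|_6$ and $\|\zeta_k\|_3$ are bounded,
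\[
\E\Big[\Big(\frac1{K\sqrt b}\sum_{k<T}G^\circ_{\lfloor k/b\rfloor}\,\zeta_k(P_*)\Big)^2\Big]\leq\frac{CT}{K^2b}=\frac CK.
\]

It remains to treat the part $U_a^\circ$ of $U_a(P_*)$ made of the short terms $F^\pi(P_*)$. Take for $\ell$ a fixed integer power of $N$, large enough for the truncation error in \eqref{short} to be $O(N^{-1/2})$. In both $G_a^\circ$ and $U_a^\circ$, keep only the positions $ab+\ell\leq k\leq(a+1)b-\Lambda$. This costs $O(\ell/\sqrt b)$ in $L^2$. Then replace each $F$ by $\widetilde F$ in $U_a^\circ$, and by $F-F^\flat$ in $G_a^\circ$. Call the results $U_a'$ and $G_a'$. By \eqref{c3}, the squared $L^2$ error of the last replacement is at most
\[
\frac C{s_\delta^2}\sum_{k=1}^bk^{-2\delta}\min\{1,\ell/k\}^\eps.
\]
This is bounded by a positive power of $\ell/b$, up to a constant, if $\delta<\frac12$, and by $C\log\ell/\log b$ if $\delta=\frac12$. Therefore
\[
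\|G_a^\circ U_a^\circ-G_a'U_a'\|_1\leq C\sqrt{(\log N)/N}.
\]

Let $\mathcal F_t$ be generated by the increments of $B$ before time $t$. Both $G_a'$ and $U_a'$ are $\mathcal F_{(a+1)b}$-measurable. The kernels of $U_a'$ have at least two variables, all in $[ab,(a+1)b]$, and they are supported in $\mathcal D_\ell$. Let $W$ be a constant, or a multiple integral whose variables lie in $(-\infty,ab]$. In the product formula for $WU_a'$ only tensor products appear, so its kernels are still supported in $\mathcal D_\ell$. The kernels of $G_a'$ vanish on this symmetric set. Hence $\E[WU_a'G_a']=0$, and by density
\[
\E[G_a'U_a'\mid\mathcal F_{ab}]=0.
\]
The $G_a'U_a'$ are thus martingale differences. Their variances are bounded by hypercontractivity, so their average is $O(K^{-1/2})$ in $L^2$. \qed

\begin{prop}\label{weights}
With probability tending to one, $\widehat P$ has degree $\kappa$, and
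\[
\widehat P=P_*+\sum_{\delta\in\Delta}\frac{\theta_\delta}{s_\delta}L_\delta,\qquad\text{where}\quad\theta_\delta=O_\PP\Big(\sqrt{\frac{\log N}N}\Big).
\]
\end{prop}

\pf By \eqref{SR} and \eqref{crude}, $S(1)=A+\nu+o_\PP(1)$, and $A+\nu\asymp1$. A monic polynomial $P$ of degree less than $\kappa$ equals $\sum_\delta P(z_\delta)L_\delta$, which forces $\max_\delta|P(z_\delta)|\geq C^{-1}$. On the event of Lemma \ref{gram}, all these polynomials satisfy
\[
\mathcal R(P)\geq C^{-1}\sum_\delta s_\delta^2P(z_\delta)^2\geq C^{-1}N.
\]
On the other hand, $\mathcal R(\widehat P_\kappa)\leq\mathcal R(P_*)=O_\PP(1)$. So the rule \eqref{degree} selects $D=\kappa$ with probability tending to one. If $\kappa=0$, there is nothing more to prove.

Every monic polynomial of degree $\kappa$ can be written $P_*+\sum_\delta\theta_\delta L_\delta/s_\delta$. The value of $\mathcal R$ at this polynomial is the empirical variance of the variables $U_a(P_*)+\theta\cdot G_a$. The minimizer is
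\[
\theta=-\widehat\Sigma^{-1}\Big(\frac1K\sum_aG_aU_a(P_*)-\frac{V_T(P_*)}{\sqrt K}\cdot\frac1K\sum_aG_a\Big).
\]
We conclude by Lemmas \ref{gram} and \ref{cross}, and by \eqref{short}. \qed

\section{Estimation of the Hurst parameter}\label{s5}

\subsection{The estimator and its limit behaviour}

By \eqref{SR}, a factor $z-1$ in $Q$ removes the bias due to the noise, and the means of $S(zQ)$ and $S(Q)$ then have ratio $x=4^H$. We therefore compute, at the level $\widehat p$,
\[
\widehat Q=(z-1)\widehat P,\qquad\widehat x=\frac{S(z\widehat Q)}{S(\widehat Q)},\qquad\widetilde x=\frac{S(z^2-z)}{S(z-1)}.
\]
The uncorrected ratio $\widetilde x$ serves only as a safeguard. The estimator and its standard error are
\[
\widehat H_N=\begin{cases}\log_4\widehat x&\text{if }|\widehat x-\widetilde x|\leq1/N,\\ \log_4\widetilde x&\text{otherwise,}\end{cases}
\qquad
\widehat s_N=\frac{\mathcal R\big((z-\widehat x)\widehat Q\big)^{1/2}}{\sqrt T\,|S(z\widehat Q)|\log4}.
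\]
An undefined expression is given the value $1$.

\begin{theorem}\label{main}
Let $Z$ be any generalized Hermite process \eqref{Z}, observed as in \eqref{Y}, and let $m_N$ be given by \eqref{m}. Then $\widehat H_N\to H$ almost surely, and
\[
\frac{\widehat H_N-H}{\widehat s_N}\ \underset{N\to\infty}{\overset{(d)}{\longrightarrow}}\ \mathcal N(0,1).
\]
Moreover, there is a constant $C$ such that $\PP(C^{-1}\leq\sqrt{m_N}\,\widehat s_N\leq C)\to1$.
\end{theorem}

\pf We first compute the statistics along a deterministic balanced sequence of levels. By \eqref{SR}, \eqref{crude} and the Borel--Cantelli lemma, $\widetilde x-x=O(n^{-\eps})$ almost surely. Strong consistency follows from the definition of $\widehat H_N$.

Put $Q_0=(z-x)(z-1)$ and $v_N=v_N(Q_0P_*)$. The polynomial $Q_0\widehat P$ vanishes at $x$ and at $1$. So \eqref{SR}, the linearity of $V_T$ and Proposition \ref{weights} give, with probability tending to one,
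\[
\sqrt T\,(\widehat x-x)\,S(\widehat Q)=V_T(Q_0\widehat P)=V_T(Q_0P_*)+\sum_{\delta\in\Delta}\frac{\theta_\delta}{s_\delta}V_T(Q_0L_\delta).
\]
By \eqref{long}, the summand of index $\delta$ is
\begin{equation}\label{rem}
O_\PP\Big(\sqrt{\frac{\log N}N}\,K^{1/2-\delta}\Big)=O_\PP\big(N^{-\delta}\sqrt{\log N}\big),
\end{equation}
which tends to zero. Furthermore,
\[
S(\widehat Q)=A(x-1)P_*(x)+o_\PP(1),
\]
and $P_*(x)$ is non-zero, with sign $(-1)^\kappa$. Thus $\widehat x-x=O_\PP(T^{-1/2})$, and $\widehat H_N=\log_4\widehat x$ with probability tending to one.

For the standard error, we write
\[
(z-\widehat x)\widehat Q=Q_0P_*+(x-\widehat x)(z-1)P_*+\sum_{\delta\in\Delta}\frac{\theta_\delta}{s_\delta}(z-\widehat x)(z-1)L_\delta.
\]
The map $\mathcal R^{1/2}$ is a seminorm. By \eqref{short} and \eqref{long}, its value on each term except the first is $o_\PP(1)$. Lemma \ref{gram} then yields $\mathcal R((z-\widehat x)\widehat Q)=v_N+o_\PP(1)$. Since $S(z\widehat Q)=\widehat xS(\widehat Q)$, we obtain
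\begin{equation}\label{final}
\begin{split}
\sqrt T\,\widehat s_N&=\frac{\sqrt{v_N}}{Ax(x-1)|P_*(x)|\log4}+o_\PP(1),\\
\frac{\widehat H_N-H}{\widehat s_N}&=(-1)^\kappa\,\frac{V_T(Q_0P_*)}{\sqrt{v_N}}+o_\PP(1).
\end{split}
\end{equation}
Proposition \ref{var} and Theorem \ref{clt} give the other two assertions along our sequence.

Finally, by Proposition \ref{sel}, there are finitely many balanced sequences such that, almost surely, $\widehat p$ equals one of their terms of index $N$ for each large $N$. Strong consistency and the bounds on $\widehat s_N$ therefore hold at the level $\widehat p$. For the limit law, we split the probability according to the value $p$ of $\widehat p$. The event $\{\widehat p=p\}$ is determined by $(Y_i)_{i\leq n/N}$, so \eqref{mix} and \eqref{final} apply to each piece, and it remains to add up. \qed

\subsection{Optimality of the rate}

We now fix $q$ and consider the Hermite process $Z=Z^H$, for which all the exponents equal $\alpha=(1-H)/q$. In this subsection, constants are uniform for $(H,\sigma)$ in compact subsets of $(\frac12,1)\times(0,\infty)$. The derivatives of $e_u^\alpha$ with respect to $\alpha$ are locally dominated by $C(e_u^{\alpha-\eps}+e_u^{\alpha+\eps})$. Hence $H\mapsto Z_t^H$ is continuously differentiable in $L^2(\Omega)$. Its derivative $\dot Z_t$ lies in the $q$th chaos, is $\mathcal F_t$-measurable, and satisfies $\|\dot Z_t-\dot Z_s\|_2\leq C$ for $|t-s|\leq1$.

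We bound the information in the sample by Malliavin integration by parts, an approach used for diffusions by Gobet \cite{Go}. A variation of $H$ will be reproduced at integer times by a shift of $B$, and the discrepancy between these times will be absorbed by the noise. Negative moments of $\|DZ_1\|$ are known for every order \cite{Mo}. We need them for a smaller set of directions and uniformly in $H$, so we include a proof.

\begin{lemma}\label{field}
For each integer $m\geq1$, there is $U\in\mathbb D^{1,2}(L^2(\R))$ with $\E[(D^*U)^2]\leq Cm$ such that
\[
\rho_t:=\dot Z_t-\langle DZ_t,U\rangle
\]
vanishes for $t=0,1,\dots,m$ and satisfies $\|\rho_t\|_2\leq C$ for all $t\in[0,m]$.
\end{lemma}

\pf For $\varphi$ with compact support in the Sobolev space $W^{1,2}(\R)$, put
\[
\iota\varphi(y)=\frac1{\beta(\frac12-\alpha,\frac12+\alpha)}\int_{-\infty}^y(y-s)^{\alpha-1/2}\varphi'(s)\,ds.
\]
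This is a Fourier multiplier of modulus $C|\omega|^{1/2-\alpha}$, so $\|\iota\varphi\|_{L^2}\leq C\|\varphi\|_{W^{1,2}}$. Fubini's theorem gives $\int e_u^\alpha\,\iota\varphi=\varphi(u)$, whence
\begin{equation}\label{shift}
\langle DZ_t,\iota\varphi\rangle=q\,I_{q-1}\Big(\int_0^t\varphi(u)(e_u^\alpha)^{\otimes(q-1)}du\Big).
\end{equation}
Let $\psi_k$ be the random element of $W_0^{1,2}(k,k+1)$ which represents the linear form $\varphi\mapsto\langle D(Z_{k+1}-Z_k),\iota\varphi\rangle$, and let $\Gamma_k=\|\psi_k\|_{W^{1,2}}^2$. The law of $\Gamma_k$ does not depend on $k$.

We claim that all the negative moments of $\Gamma_0$ are bounded. For $q=1$, $\Gamma_0$ is a positive constant. For $q\geq2$, fix a non-zero $\varphi\in C_c^\infty(0,1)$, and test $\psi_0$ against the functions $\varphi(r\cdot-k)$, $0\leq k<r$, whose squared norms are $O(r)$. The right-hand side of \eqref{shift} is an integral with respect to a Hermite process $Z'$ of order $q-1$ and index $H+\alpha<1$. By self-similarity, $\Gamma_0$ is bounded below by a variable with the law of $C^{-1}r^{-3}\Xi_r$, where
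\[
\Xi_r=\frac1r\sum_{k<r}\Big(\int\varphi(u-k)\,dZ'_u\Big)^2.
\]
The mean of $\Xi_r$ is positive and independent of $r$, and its variance is $O(r^{-\eps})$ by \eqref{c1}. Hypercontractivity and Markov's inequality give $\PP(\Xi_r\leq\frac12\E[\Xi_r])\leq C_Jr^{-J}$ for every $J$. Thus $\PP(\Gamma_0\leq C^{-1}r^{-3})\leq C_Jr^{-J}$, which proves the claim.

Now set
\[
U=\sum_{k=0}^{m-1}u_k,\qquad u_k=(\dot Z_{k+1}-\dot Z_k)\,\Gamma_k^{-1}\,\iota\psi_k.
\]
By the claim, hypercontractivity and the chain rule, the $u_k$ are bounded in $\mathbb D^{1,4}(L^2(\R))$. By \eqref{shift}, $\langle DZ_t,u_k\rangle$ equals $0$ for $t\leq k$, and $\dot Z_{k+1}-\dot Z_k$ for $t\geq k+1$. So $\rho$ vanishes at the integers, and for $t\in[k,k+1]$,
\[
\rho_t=\dot Z_t-\dot Z_k-\langle D(Z_t-Z_k),u_k\rangle,
\]
which is bounded in $L^2$.

The $\psi_k$ have disjoint supports, so $\E\|U\|^2\leq C\sum_k\E[(\dot Z_{k+1}-\dot Z_k)^2/\Gamma_k]\leq Cm$. Since $u_j$ is $\mathcal F_{j+1}$-measurable, $D_su_j=0$ for $s>j+1$. Also $u_k(s)=0$ for $s<k$. Hence $D_su_j(t)\,D_tu_k(s)=0$ almost everywhere when $j<k$, and by symmetry when $j>k$. Formula \eqref{div} now gives
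\[
\E[(D^*U)^2]\leq\E\|U\|^2+\sum_k\E\|Du_k\|^2\leq Cm.
\]
\qed

\begin{theorem}\label{minimax}
Let $Z$ in \eqref{Y} be the Hermite process of a given order $q\geq1$. Assume that $\xi_0$ has an absolutely continuous density with finite Fisher information, for instance that it is Gaussian. Let $\mathcal U\subset(\frac12,1)\times(0,\infty)$ be compact with non-empty interior, and put
\[
\mathcal E_N(t)=\inf_{\overline H}\ \sup_{(H,\sigma)\in\mathcal U}\PP_{H,\sigma}\big(\sqrt{m_N(H)}\,|\overline H-H|\geq t\big),
\]
where the infimum is over all estimators, which may use $q$, $\tau_N$ and the law of the noise. Then
\[
\liminf_{N\to\infty}\mathcal E_N(t)\geq\tfrac14\ \text{ for some }t>0,\qquad\lim_{t\to\infty}\limsup_{N\to\infty}\mathcal E_N(t)=0.
\]
\end{theorem}

\pf Fix an interior point $(H_0,\sigma_0)$ of $\mathcal U$. Let $m$ be the power of two with $m_N(H_0)\leq m<2m_N(H_0)$, and let $p=n/m$. We move along the curve $\sigma(H)=\sigma_0m^{H-H_0}$. By self-similarity, the data multiplied by $m^{H_0}/\sigma_0$ have the law of
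\[
\mathbf Y^H=\big(Z^H_{i/p}+\varsigma\,\xi_i\big)_{0\leq i\leq n},\qquad\varsigma=\tau_Nm^{H_0}/\sigma_0.
\]
If $p>1$, then $m_N(H_0)^{2H_0+1}=n/\tau_N^2$, so that $n/\varsigma^2\leq Cm$.

Let $\lambda$ be minus the logarithmic derivative of the density of $\xi_0$, and let $\varphi\in C_c^\infty(\R^{n+1})$. We use Lemma \ref{field} and integrate by parts, with respect to $B$ in the first term and to $\xi_i$ in the others:
\begin{align*}
\frac d{dH}\E[\varphi(\mathbf Y^H)]&=\E\big[\langle D\varphi(\mathbf Y^H),U\rangle\big]+\sum_i\E\big[\partial_i\varphi(\mathbf Y^H)\,\rho_{i/p}\big]\\
&=\E\Big[\varphi(\mathbf Y^H)\Big(D^*U+\frac1\varsigma\sum_i\rho_{i/p}\,\lambda(\xi_i)\Big)\Big].
\end{align*}
If $p=1$, all the $\rho_{i/p}$ vanish and the last term is absent. Otherwise its second moment is at most $Cn/\varsigma^2\leq Cm$, because the $\lambda(\xi_i)$ are centred, square integrable, and independent of each other and of $B$. The derivative is therefore at most $C\sqrt m\,\|\varphi\|_\infty$ in absolute value.

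Choose $H_1=H_0+3t\,m_N(H_0)^{-1/2}$, with $t>0$ so small that the laws of $\mathbf Y^{H_0}$ and $\mathbf Y^{H_1}$ are at total variation distance at most $\frac12$. Under one of these two parameters, any estimator makes an error of at least $(H_1-H_0)/2$ with probability at least $\frac14$. Since $m_N\geq n^{1/3}/C$, we have $(H_1-H_0)\log n\to0$. Hence $\sigma(H_1)\to\sigma_0$ and $m_N(H_1)/m_N(H_0)\to1$, and the first assertion follows.

The second assertion requires a bound which is uniform in $\mathcal U$. As $q$ is given, the weights can be written explicitly. Put
\[
P_y(z)=(z-1)\prod_{r=1}^q\big(z-4^{r/q}y^{1-r/q}\big),\qquad\Theta(y)=S\big((z-y)P_y\big),
\]
at the level $\widehat p$. All the estimates that follow are uniform in $\mathcal U$. The proof of Proposition \ref{sel} shows that, with probability tending to one, $\widehat p$ is among a bounded number of balanced levels, so we may argue at one of them. Here every $\delta_\pi$ is of the form $2r(1-H)/q$ with $1\leq r\leq q$. By \eqref{mass}, all the terms $F^\pi((z-x)P_x)$ have mass zero. So \eqref{c1}, the bound on the noise in Proposition \ref{size} and \eqref{SR} give $\|\Theta(x)\|_2\leq CT^{-1/2}$. By \eqref{crude}, $\widetilde x-x=O_\PP(n^{-\eps})$, and
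\[
\sup_{|y-x|\leq2/N}|\Theta'(y)+AP_x(x)|=o_\PP(1),\qquad|AP_x(x)|\asymp1.
\]
With probability tending to one, $\Theta$ thus has exactly one zero $\overline x$ within $1/N$ of $\widetilde x$, and $|\overline x-x|\leq C|\Theta(x)|$. The estimator $\log_4\overline x$ has the required property. \qed

Let us indicate the limits of these results. Theorem \ref{main} holds for each fixed process, and we do not claim that it is uniform in the exponents. The bound of Theorem \ref{clt} is a negative power of $n$ when $r=T$, but our bound \eqref{rem} on the effect of estimating the weights decreases only like a power of $\log n$. Finally, the lower bound is proved at the Hermite processes. It therefore applies to the whole generalized family, but we do not prove a local lower bound around a process with unequal exponents.

\section{Appendix}

The facts on Wiener space used above can be found in \cite[Chapter 1]{N}. For $h\in L^2(\R^r)$, the multiple integral $I_r(h)$ depends only on the symmetrization $h^{\rm s}$ of $h$. Integrals of different orders are orthogonal, and
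\begin{equation}\label{iso}
\E[I_r(h)I_r(h')]=r!\,\langle h^{\rm s},h'^{\,\rm s}\rangle.
\end{equation}
If $\pi$ is a partial matching between the variables of $h$ and of $h'$, the contraction $h\otimes_\pi h'$ is obtained by identifying the matched variables and integrating them out. Its norm is at most $\|h\|\,\|h'\|$. For symmetric kernels and $r$ matched pairs, it is written $h\otimes_rh'$. The product formula reads
\begin{equation}\label{prod}
I(h)I(h')=\sum_\pi I(h\otimes_\pi h'),
\end{equation}
where the sum is over all partial matchings, the empty and the complete ones included. Hypercontractivity states that, on a fixed finite sum of chaoses, the norms $\|\cdot\|_r$ with $2\leq r<\infty$ are equivalent. This also holds for variables with values in a Hilbert space.

The Malliavin derivative acts on symmetric kernels by $D_sI_r(h)=rI_{r-1}(h(\cdot,s))$. Its adjoint $D^*$ satisfies $\E[\langle DF,U\rangle]=\E[F\,D^*U]$ for $F\in\mathbb D^{1,2}$ and $U\in\mathbb D^{1,2}(L^2(\R))$, and
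\begin{equation}\label{div}
\E[(D^*U)^2]=\E\|U\|^2_{L^2(\R)}+\E\iint D_sU(t)\,D_tU(s)\,ds\,dt.
\end{equation}

Lastly, $d_W(F,G)$ is the supremum of $|\E[\varphi(F)]-\E[\varphi(G)]|$ over the $1$-Lipschitz functions $\varphi$. We use the following case of Stein's bound under local dependence \cite[Section 4.7]{CGS}. If $W_1,\dots,W_r$ are centred and $J$-dependent, with $J\geq1$, and if their sum has variance one, then for an absolute constant $C$,
\begin{equation}\label{stein}
d_W\Big(\sum_{k=1}^rW_k,\ \mathcal N(0,1)\Big)\leq CJ^2\sum_{k=1}^r\E[|W_k|^3].
\end{equation}

\end{document}
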